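# What Conditional Sampling Can Estimate: Subadditive Costs and Coverage Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Gouleakis, Tzamos and Zampetakis [GTZ17] showed that polylogarithmically many conditional samples suffice to estimate several quantities of a hidden point set. These include its size, its number of distinct values and the weight of its minimum spanning tree. Each of these is obtained from a weighted count of the cells that the set occupies, that is, from a coverage function. We ask whether this is forced, and show that it is.

Let $f$ be any monotone subadditive set function whose nonzero values lie in $[1,M]$. If $q$ adaptive conditional samples estimate $f$ within a factor $\alpha$, then some coverage function approximates $f$ everywhere within a factor $O(\alpha q\log M)$. Conversely, any such approximation gives an estimator with $O(\log\log M)$ queries. For the decision problem we characterize the least possible product $\alpha q$ up to an absolute constant. The same characterization holds for two-party communication, and hence governs turnstile streaming with any number of passes.

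As applications, we determine the best factor to which few queries can count distinct records over several columns, and we prove lower bounds for clustering in high dimension.

## 1 Introduction

Suppose that a large set of points $X$, from a known domain $\Omega$, sits in a database. You may name any region of the domain, and the database returns a random point of $X$ in that region or reports that there is none. You would like to know roughly what it costs to serve $X$: the length of a network that connects it, or the number of clusters needed to hold it. Can you tell from the cost function alone whether a few queries will do?

This access model was proposed for sublinear computation in [GTZ17]. That paper estimates the size of a set, its number of distinct labels, its total weight and its maximum weight. Each of the four has the form

$$g(X)=\sum_{S\subseteq\Omega} w_S\cdot \mathbf 1[S\cap X\ne\varnothing],\qquad w_S\ge 0. \tag{1}$$

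The cells $S$ are single points, label classes or superlevel sets of the weight. A function of this form is a *coverage function*. The spanning tree algorithm of [GTZ17] also starts from one: it counts occupied grid cells and then corrects the count by local search.

The model seems to allow much more than counting cells. An algorithm sees actual points, and can use them to search, prune and recurse. So we ask:

> *Can conditional sampling estimate a cost that is far from every coverage function?*

We study monotone subadditive costs, for which serving two sets together costs no more than serving them separately. The class contains the four quantities above, matching and covering numbers, matroid ranks, and $k$-means with a price per center. It also contains the rooted Steiner tree length, which is within a factor two of the spanning tree weight when the root is an input point. For the whole class, the answer is no.

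### 1.1 Previous Work

#### 1.1.1 Conditional sampling

The oracle comes from distribution testing [CFGM13, CRS14]. The lower bounds we know against arbitrary adaptive queries treat individual problems, such as equivalence testing and support size estimation [ACK15, CKM23]. We know of no earlier characterization of the set functions that can be estimated. In [GTZ17], conditional queries are simulated in streaming and distributed models, and the converse direction is not considered.

#### 1.1.2 Sketches and embeddings

The closest result is that of Andoni, Krauthgamer and Razenshteyn [AKR18], and it is the model for our theorem. They show that a $d$-dimensional norm with an $s$-bit, $\alpha$-approximate protocol embeds into $\ell_1$ with distortion $O(\alpha s\log d)$. They obtain dimension-free distortion for families closed under direct sums. They also show that doing so for all norms is equivalent to a 1969 problem of Kwapień. Their proof uses the homogeneity of a norm, which a function of the support of a vector does not have.

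Turnstile algorithms that tolerate very long streams can be converted into linear sketches [LNW14, AHLW16]. These results describe the algorithms, and do not identify the functions that can be computed. Approximation by coverage functions has been studied as a question about representing valuations [BDF+12, DDS+13]. There the function is the object to be stored or learned. Here the function is known and its argument is hidden.

#### 1.1.3 Matching size

Assadi, Khanna and Li [AKL17] proved that an $\alpha$-approximation of the maximum matching size of an $n$-vertex graph needs $\Omega(n/\alpha^2)$ bits in *one* pass over a dynamic stream. They also record a folklore $O(\sqrt n)$-approximation in polylogarithmic space.

### 1.2 Our Contribution

Let $\kappa(f)$ be the least factor within which a coverage function approximates $f$. In Section 2 we define a version for one scale at a time, $\theta(f)$. Up to a constant, it is the gap that a *single* random emptiness query can resolve. We prove the following, with absolute constants throughout.

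**a.** Every $\alpha$-approximation with $q$ conditional queries has $\alpha q=\Omega(\theta(f))$ (Section 4).

**b.** Every $\alpha$-approximation with $p$ passes and $s$ bits over strict turnstile streams of polynomial length has $\alpha ps=\Omega(\theta(f))$ (Section 5).

**c.** An $O(\theta(f))$-approximation takes $O(\log\log M)$ emptiness queries, or one pass with $O(\log M)$ counters (Section 3.1).

**d.** We have $\theta(f)\le\kappa(f)\le O(\theta(f)\log M)$. For the sum of $f$ over many disjoint groups, $\theta$ equals $\kappa(f)$ up to a factor four (Section 3.2).

**e.** The logarithm in (d) cannot be removed (Section 6). This answers, for set functions, the analogue of the question that [AKR18] tie to Kwapień's problem.

Thus a polylogarithmic approximation is possible with polylogarithmically many conditional samples exactly when $f$ is within a polylogarithmic factor of a coverage function. At this accuracy, randomized multi-pass turnstile algorithms can do no more.

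A lower bound against adaptive algorithms now reduces to an inequality about one fixed set. In Section 7 we use this three times.

- Counting records in $[\Delta]^d$ that differ in all $d$ columns has $\theta=\Theta_d(\Delta^{1-1/d})$. The case $d=1$ is the distinct values primitive of [GTZ17], and $d=2$ is matching size. So the $\sqrt n$ barrier for matching size survives polylogarithmically many passes over a dynamic multigraph stream. To our knowledge, it was known only for one pass.
- Counting the clusters of a given radius in $\mathbb R^d$ requires $\alpha q=2^{\Omega(d)}$.
- The $k$-means cost with a price per center requires $\alpha q=\Omega(d/\log d)$.

## 2 Model and Preliminaries

**Notation.** The domain $\Omega$ has $N\ge2$ points. A set $S$ *hits* $X$ if $S\cap X\neq\varnothing$, and *misses* it otherwise. Logarithms are in base two.

A *cost function* is a map $f:2^\Omega\to\mathbb R$ such that $f(\varnothing)=0$, $1\le f(X)\le M$ for nonempty $X$, and

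$$f(X)\le f(X\cup Y)\le f(X)+f(Y)\quad\text{for all }X,Y.$$

We take $M\ge4$.

An *$\alpha$-approximation* outputs a number in $[f(X),\alpha f(X)]$ with probability at least $2/3$. For $t>0$ and $\alpha\ge2$, the problem $\mathrm{Gap}(t,\alpha)$ is to accept if $f(X)\ge t$ and reject if $f(X)\le t/\alpha$, with error at most $1/3$. An $\alpha$-approximation solves $\mathrm{Gap}(t,2\alpha)$ for every $t$.

### 2.1 Conditional Queries, Protocols and Streams

The query $\mathrm{Cond}(S)$ returns a uniform point of $S\cap X$, or $\bot$ if there is none. An *emptiness query* uses only whether the answer is $\bot$. We count queries and allow arbitrary sets $S$, so our lower bounds hold for circuits of any size. Let $Q_\alpha(f)$ be the least $q$ such that $q$ queries solve $\mathrm{Gap}(t,\alpha)$ for every $t$.

The oracle of [GTZ17] also returns the position of the point in the input list. Section 4.2 shows that our lower bound persists if the algorithm is given these positions and $|X|$.

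In the communication problem, Alice has $x$ and Bob has $y$, both in $\{0,\dots,K-1\}^\Omega$, where $K=10^7N^3$. They are promised that $y\le x$, and the hidden set is $X=\operatorname{supp}(x-y)$. They have public coins, and the last bit sent is the output. Let $C_\alpha(f)$ be the least number of bits that solves $\mathrm{Gap}(t,\alpha)$ for every $t$.

A *strict turnstile stream* inserts and deletes copies of points, never making a multiplicity negative. The set $X$ consists of the points whose final multiplicity is positive. Our streams have at most $2NK=O(N^4)$ updates, and random bits are not charged to the space. Alice can insert $x$ and Bob can delete $y$, so $p$ passes with $s$ bits give a protocol with at most $2ps$ bits.

### 2.2 Coverage Functions and Detectors

Let $\kappa(f)$ be the least $D$ such that $f\le g\le Df$ for some $g$ of the form (1).

A *$D$-detector at scale $t$* is a random set $S\subseteq\Omega$ such that

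$$\mathbb P[S\text{ hits }X]\le \frac{Df(X)}t\ \text{ for all }X,\qquad \mathbb P[S\text{ hits }X]\ge\frac12\ \text{ if }f(X)\ge t.$$

Let $\theta(f)$ be the least $D$ such that a $D$-detector exists at every scale $t>0$.

Taking $t=f(X)$ for a nonempty $X$ shows that $\theta(f)\ge1/2$. Also $\theta(f)\le N$. To see this, put each point $x$ in $S$ independently with probability $\min\{1,f(\{x\})/t\}$. The first condition follows from monotonicity and the second from subadditivity.

## 3 Basic Primitives

This section collects the operations on detectors that we use later as black boxes.

### 3.1 Estimating with Detectors

Write $\theta=\theta(f)$. The union of three independent $\theta$-detectors at scale $t$ hits $X$ with probability at least $7/8$ if $f(X)\ge t$. It always hits $X$ with probability at most $3\theta f(X)/t$. So one emptiness query solves $\mathrm{Gap}(t,9\theta)$. Alice and Bob can answer this query with $O(1)$ bits, by testing whether $x$ and $y$ agree on the set with one-sided error $1/8$.

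To estimate $f(X)$, draw such a union $S_j$ at scale $2^j$ for each $0\le j\le\log M$. Let $J$ be the largest $j$ such that $S_j$ hits $X$. Output $2^{J+1}$, or $0$ if there is no such $j$. This is the estimator of Flajolet and Martin [FM85], with detectors in place of hash levels.

Suppose that $2^j\le f(X)<2^{j+1}$. Then $J\ge j$ with probability at least $7/8$. Summing a geometric series, the probability of a hit at any scale of at least $48\theta f(X)$ is at most $1/8$. So the output lies in $[f(X),96\theta f(X)]$ with probability at least $3/4$.

We find $J$ by binary search over the nested sets $\bigcup_{i\ge j}S_i$. In a stream, we instead keep the total multiplicity in each $S_j$. We have proved the following.

**Lemma 1.** *We have $Q_{9\theta}(f)=1$ and $C_{9\theta}(f)=O(1)$. A $96\theta$-approximation can be computed with $O(\log\log M)$ emptiness queries, or in one pass with $O(\log M)$ counters.*

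### 3.2 Converting between Detectors and Coverage Functions

Given $g$ as in (1) and $t>0$, select each cell $S$ independently with probability $1-e^{-w_S/t}$. The union $U$ of the selected cells satisfies

$$\mathbb P[U\text{ hits }X]=1-e^{-g(X)/t}. \tag{2}$$

If $f\le g\le Df$, then $U$ is a $D$-detector at scale $t$.

In the other direction, let $S_j$ be a $D$-detector at scale $2^j$, and consider the coverage function

$$g(X)=\sum_{0\le j\le\log M}2^{j+2}\,\mathbb P[S_j\text{ hits }X].$$

Every term is at most $4Df(X)$. The term with $2^j\le f(X)<2^{j+1}$ is at least $f(X)$.

One scale is enough for sums. Define $f^{\oplus k}(X_1,\dots,X_k)=\sum_if(X_i)$, a cost function on $\Omega\times[k]$. Clearly $\kappa(f^{\oplus k})\le\kappa(f)$. Suppose that $k\ge M$, and let $S$ be a $D$-detector for $f^{\oplus k}$ at scale $M$. With $I$ uniform in $[k]$, put

$$g(X)=4M\cdot\mathbb P[S\text{ hits }X\times\{I\}]\le4Df(X).$$

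For nonempty $X$, place a copy of $X$ in each of $r=\lceil M/f(X)\rceil\le 2M/f(X)$ distinct random groups. The result costs at least $M$. A union bound gives $1/2\le r\,g(X)/(4M)$, so $g(X)\ge f(X)$. Together these arguments prove the next lemma.

**Lemma 2.** *Every cost function satisfies*

$$\theta(f)\le\kappa(f)\le4(1+\log M)\,\theta(f).$$

*For $k\ge M$, it also satisfies $\theta(f^{\oplus k})\le\kappa(f)\le4\theta(f^{\oplus k})$.*

### 3.3 Building a Detector

It is enough to avoid cheap sets on average, and only by a constant margin.

**Lemma 3.** *Let $\tau,t>0$ and $0<\gamma\le1/2$. Suppose that for every distribution $\nu$ on sets of cost at most $\tau$ there is a random set $S$ such that*

1. *$S$ hits an independent $A\sim\nu$ with probability at most $\gamma$;*
2. *$S$ hits every fixed $Z$ with $f(Z)\ge t$ with probability at least $2\gamma$.*

*Then $f$ has a $D$-detector at scale $t$ with $D=2\lceil1/\gamma\rceil\,t/\tau$.*

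*Proof.* The laws of $S$ that satisfy condition 2 form a compact convex set, and the probability in condition 1 is bilinear. By the minimax theorem, one such law hits every set of cost at most $\tau$ with probability at most $\gamma$. Fix this law.

We next discard an exceptional event, in the manner of Nikishin's factorization theorem [Nik72]. Start with $B=\varnothing$ and $\ell=0$. While some $X$ with $f(X)\le\tau/2$ satisfies

$$\mathbb P[S\text{ hits }X\text{ and misses }B]>2\gamma f(X)/\tau,$$

add $X$ to $B$ and add $f(X)$ to $\ell$.

After each step, $f(B)\le\ell$ and $\mathbb P[S\text{ hits }B]>2\gamma\ell/\tau$. Suppose that $\ell\le\tau/2$ before a step. Then $f(B)\le\tau$ after it, so $\mathbb P[S\text{ hits }B]\le\gamma$, and therefore $\ell<\tau/2$ again. The set $B$ grows strictly, so the process stops, and it stops with $\mathbb P[S\text{ hits }B]\le\gamma$.

Let $S'=S$ if $S$ misses $B$, and $S'=\varnothing$ otherwise. Then $S'$ hits each set of cost at least $t$ with probability at least $\gamma$. It hits any $X$ with probability at most $2f(X)/\tau$. This follows from the stopping rule if $f(X)\le\tau/2$, and is trivial otherwise. The union of $\lceil1/\gamma\rceil$ independent copies of $S'$ is the required detector. ∎

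## 4 From Conditional Samples to Detectors

Fix an algorithm that solves $\mathrm{Gap}(t,\alpha)$ with at most $q\ge1$ queries. We run it on an artificial input made of cheap sets. The region that the run certifies to be empty will serve as the random set in Lemma 3.

### 4.1 The Certified Empty Region

Draw the coins of the algorithm, together with independent uniform linear orders $\prec_1,\dots,\prec_q$ of $\Omega$. Answer the $i$-th query $S_i$ with the $\prec_i$-first point of $S_i\cap X$. Since $S_i$ does not depend on $\prec_i$, this implements the oracle exactly. It also couples the runs on all inputs.

Let $T(X)$ be the sequence of answers. Let $V(X)$ be the union, over $i$, of the points of $S_i$ that precede the $i$-th answer in $\prec_i$. If that answer is $\bot$, we take all of $S_i$. Induction on $i$ gives two facts, for every choice of coins and orders.

- **(F1)** $T(X\cup Z)=T(X)$ if and only if $V(X)$ misses $Z$.
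- **(F2)** If $X'\subseteq X$ contains every point of $T(X)$, then $T(X')=T(X)$.

Put $m=6q-1$ and $\tau=t/(\alpha m)$. Given a distribution $\nu$ on sets of cost at most $\tau$, we construct $S$ as follows.

> **Algorithm 1.**
> 1. Draw $A_1,\dots,A_m$ independently from $\nu$, and let $Y$ be their union.
> 2. Run the given algorithm on $Y$.
> 3. Return $S=V(Y)$.

**Expensive sets are hit.** Let $f(Z)\ge t$. Subadditivity gives $f(Y)\le t/\alpha$, and monotonicity gives $f(Y\cup Z)\ge t$. The outputs on $Y$ and $Y\cup Z$ therefore differ with probability at least $1/3$. When they differ, so do the answers, and then $S$ hits $Z$ by (F1).

**Cheap sets are missed.** We use the leave-one-out argument from the sampling lemma of Clarkson and of Gärtner and Welzl [Cla95, GW01]. Draw one more set $A_0\sim\nu$. Call an index $j\in\{0,\dots,m\}$ *essential* if

$$T\Big(\bigcup_{l\ne j}A_l\Big)\ne T\Big(\bigcup_{l=0}^mA_l\Big).$$

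If $j$ is essential, then by (F2) some answer of the run on the full union lies in $A_j$ and in no other $A_l$. So at most $q$ indices are essential. By symmetry, $0$ is essential with probability at most $q/(m+1)=1/6$. By (F1), this is exactly the event that $S$ hits $A_0$.

Lemma 3 with $\gamma=1/6$ gives a $12\alpha m$-detector at scale $t$. Since $t$ was arbitrary, we obtain the following theorem.

**Theorem 1.** *Every cost function $f$ and every $\alpha\ge2$ satisfy $\theta(f)\le72\,\alpha\,Q_\alpha(f)$. In particular, if $f$ has an $\alpha$-approximation with $q$ conditional queries, then $\kappa(f)=O(\alpha q\log M)$.*

### 4.2 Algorithms that Know the Input Size

Now suppose that the algorithm is told $n=|X|$, and that each answer includes its position in the input list. If the list is in random order, the algorithm can generate these positions itself. So only $n$ matters, and we pad our artificial inputs to a common size.

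Put $m=60q$ and $\tau=t/(5\alpha m)$. Build a set $B$ greedily from $4m$ sets of cost at most $\tau$, each adding as many new points as possible. Let $n=|B|$. The gains do not increase, so every $A$ of cost at most $\tau$ has

$$|A\setminus B|\le n/(4m).$$

If $n=0$, then $S=\Omega$ meets the conditions of Lemma 3. Otherwise, always tell the algorithm that the size is $n$, and define $T$ and $V$ as before on all inputs. A run is stopped after $q$ queries, or if it exhausts the positions.

Order $B$ at random, and let $B_i$ be $B$ without its first $i$ points. Fix $W\subseteq\Omega\setminus B$ and $i\le i'\le n$ with $i\le n/2$. Given $B_i$, the set $B_i\setminus B_{i'}$ is a uniform subset of it of size $i'-i$. Hence (F2) gives

$$\mathbb P[T(W\cup B_i)\ne T(W\cup B_{i'})]\le 2q(i'-i)/n. \tag{3}$$

Draw $A_1,\dots,A_m\sim\nu$. Let $Y=\bigcup_jA_j\setminus B$ and $i=|Y|\le n/4$. Let $R$ contain each point independently with probability $\min\{1,12q/n\}$. We take

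$$S=\big(V(Y\cup B_i)\cup R\big)\setminus B.$$

**Expensive sets are hit.** Let $f(Z)\ge2t$ and $Z'=Z\setminus B$. Since $f(B)\le t$, we have $f(Z')\ge t$. If $|Z'|\ge n/(12q)$, then $R$ hits $Z'$ with probability at least $1-1/e$.

Otherwise let $i'=|Y\cup Z'|$. The inputs $Y\cup B_i$ and $Y\cup Z'\cup B_{i'}$ both have size $n$. The first costs at most $t/\alpha$ and the second at least $t$. Their answers thus differ with probability at least $1/3$. By (3), replacing $B_{i'}$ with $B_i$ loses at most $1/6$. By (F1), $S$ hits $Z$ with probability at least $1/6$.

**Cheap sets are missed.** Draw $A_0\sim\nu$, and put $A'=A_0\setminus B$ and $i'=|Y\cup A'|$. The number $i'$ is symmetric in $A_0,\dots,A_m$. So the leave-one-out argument gives

$$\mathbb P[T(Y\cup A'\cup B_{i'})\ne T(Y\cup B_{i'})]\le q/m.$$

By (3), replacing $B_{i'}$ with $B_i$ on both sides adds at most $q/m$. The set $R$ hits $A'$ with probability at most $3q/m$. By (F1), $S$ hits $A_0$ with probability at most $5q/m=1/12$.

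Lemma 3, at scale $2t$ and with $\gamma=1/12$, now gives the following.

**Corollary 1.** *Suppose that $q\ge1$ queries solve $\mathrm{Gap}(t,\alpha)$ for every $t$ when the algorithm is given $|X|$ and the positions of its samples. Then $\theta(f)=O(\alpha q)$.*

## 5 From Protocols to Detectors

A protocol certifies no region as empty, so we need another source for the random set. We find it in the Fourier spectrum of the transcript. Section 5.1 adapts the direct sum method of [BJKS04, AJP10, AKR18], with subadditivity in place of the triangle inequality. Averaging a Hilbert-valued map over a group goes back to [AMM85]. The step specific to set functions is to keep the coordinates on which a random character oscillates.

For distributions $P$ and $Q$, let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2/\sqrt2$ be their Hellinger distance. We use three facts from [BJKS04].

- **(H1)** If $b$ is a uniform bit and $\Pi\sim P_b$, then $I(b;\Pi)\ge h^2(P_0,P_1)$.
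- **(H2)** Total variation distance is at most $\sqrt2\,h$.
- **(H3)** If $P(x,y)$ is the transcript law of a private-coin protocol, then for all inputs,
$$h^2\big(P(x,y),P(x',y)\big)\le2h^2\big(P(x,y),P(x',y')\big).$$

Fix a $C$-bit protocol for $\mathrm{Gap}(t,\alpha)$, and make all its coins public. It has a transcript on every pair of inputs, including pairs that violate the promise. Since $\theta(f)\le N$, we may assume that $1\le C\le N$. Put

$$m=2^{12}C,\qquad H=60N,\qquad\tau=t/(\alpha m),\qquad G=\mathbb Z_K^\Omega.$$

We identify $G$ with $\{0,\dots,K-1\}^\Omega$. Let $\nu$ be a distribution on sets of cost at most $\tau$.

### 5.1 Hiding One Input among Many

Independently for each $j\in[m]$, draw:

- a set $A_j\sim\nu$, and a vector $v_j$ whose entries are independent and uniform in $\{0,\dots,H-1\}$ on $A_j$, and zero elsewhere;
- a uniform $u_j\in G$, and uniform bits $\sigma_j$ and $b_j$.

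Set

$$(x_j,y_j)=\begin{cases}(u_j+b_jv_j,\ u_j)&\text{if }\sigma_j=0,\\ (u_j+v_j,\ u_j+b_jv_j)&\text{if }\sigma_j=1.\end{cases}$$

Let $\Pi$ be the transcript on $(\sum_jx_j,\sum_jy_j)$, with the sums taken in $G$. Let $E$ consist of the public coins and all the triples $(u_j,v_j,\sigma_j)$. The bits $b_j$ are independent given $E$, so $\sum_jI(b_j;\Pi\mid E)\le C$. By symmetry, $I(b_1;\Pi\mid E)\le C/m$.

Let $\omega$ be $E$ without its first triple. Let $P_\omega(a,a')$ be the law of the transcript, over $b_2,\dots,b_m$, when $(x_1,y_1)$ is replaced by $(a,a')$. Given $\omega$, each $b_j$ affects the input of only one player. Thus $P_\omega$ is the transcript law of a private-coin protocol. With $u$ uniform in $G$, define

$$\phi(v)=\mathbb E_{\omega,u}\ h^2\big(P_\omega(u,u),\,P_\omega(u+v,u+v)\big).$$

**Cheap differences.** By (H1),

$$\frac Cm\ge\frac12\,\mathbb E\Big[h^2\big(P_\omega(u,u),P_\omega(u+v_1,u)\big)+h^2\big(P_\omega(u+v_1,u),P_\omega(u+v_1,u+v_1)\big)\Big].$$

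The triangle inequality for $h$ then gives

$$\mathbb E\,\phi(v_1)\le4C/m=2^{-10}. \tag{4}$$

**Expensive differences.** Let $f(Z)\ge t$, and let $z$ be the indicator vector of $Z$. Replace $(x_1,y_1)$ by either $(u,u)$ or $(u+z,u)$. In both cases the original protocol receives $(y+w,y)$ modulo $K$. Here $w$ has integer entries in $[0,mH]$, and $y$ is uniform and independent of $w$.

Some coordinate wraps around with probability at most $NmH/K<1/24$. Otherwise the promise holds, and the hidden set is $\operatorname{supp}(w)$. In the first case this set lies in $A_2\cup\dots\cup A_m$, so it costs at most $t/\alpha$. In the second case it contains $Z$.

The two acceptance probabilities therefore differ by at least $1/3-2/24=1/4$. By (H2) and Jensen's inequality, $\mathbb E\,h^2(P_\omega(u,u),P_\omega(u+z,u))\ge1/32$. By (H3),

$$\phi(z)\ge1/64. \tag{5}$$

### 5.2 Reading a Set from the Spectrum

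The map $\psi_\omega(u)=\sqrt{P_\omega(u,u)}$ sends $G$ to unit vectors. Write

$$\psi_\omega(u)=\sum_\xi\hat\psi_\omega(\xi)\,e^{2\pi i\langle\xi,u\rangle},$$

where each coordinate of $\xi$ ranges over the multiples of $1/K$ in $(-1/2,1/2]$. By Parseval's identity, the numbers $\mathbb E_\omega\|\hat\psi_\omega(\xi)\|^2$ form a probability distribution. For $\xi$ drawn from it, the same identity gives

$$\phi(v)=\mathbb E_\xi\big[1-\cos2\pi\langle\xi,v\rangle\big].$$

We take

$$S=\{a\in\Omega:\ |\xi_a|\ge1/H\}.$$

If $S$ misses $Z$, then $|\langle\xi,z\rangle|\le N/H=1/60$. In that case $1-\cos2\pi\langle\xi,z\rangle\le2\pi^2/3600<1/128$. So (5) gives

$$1/64\le2\,\mathbb P[S\text{ hits }Z]+1/128,$$

and $S$ hits $Z$ with probability at least $2^{-8}$.

Now fix $\xi$ and $A_1$, and suppose that $a\in S\cap A_1$. Averaging over the coordinate $a$ of $v_1$ alone shows that

$$\big|\mathbb E_{v_1}e^{2\pi i\langle\xi,v_1\rangle}\big|\le\frac1{H|\sin\pi\xi_a|}\le\frac1{2H|\xi_a|}\le\frac12.$$

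Hence $\mathbb E\,\phi(v_1)\ge\frac12\mathbb P[S\text{ hits }A_1]$, where $S$ and $A_1$ are independent. By (4), this probability is at most $2^{-9}$.

Lemma 3 applies with $\gamma=2^{-9}$, and we obtain the following theorem.

**Theorem 2.** *Every cost function $f$ and every $\alpha\ge2$ satisfy $\theta(f)=O(\alpha\,C_\alpha(f))$. In particular, an $\alpha$-approximation with $p$ passes and $s$ bits over strict turnstile streams has $\alpha ps=\Omega(\theta(f))$.*

### 5.3 The Characterization

Combining Theorems 1 and 2 with Lemmas 1 and 2 gives our main result.

**Theorem 3.** *For every cost function $f$ and every $k\ge M$, with absolute implied constants,*

$$\inf_{\alpha\ge2}\alpha\,Q_\alpha(f)=\Theta(\theta(f)),\qquad \inf_{\alpha\ge2}\alpha\,Q_\alpha(f^{\oplus k})=\Theta(\kappa(f)).$$

*The same holds with $C_\alpha$ in place of $Q_\alpha$. For a family of cost functions with $M\le N^{O(1)}$, the following are equivalent, where "polylogarithmic" refers to $N$.*

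1. *A coverage function approximates $f$ within a polylogarithmic factor.*
2. *Polylogarithmically many conditional queries give a polylogarithmic approximation.*
3. *$O(\log\log N)$ emptiness queries give a polylogarithmic approximation.*
4. *Polylogarithmic space and polylogarithmically many passes over a strict turnstile stream give a polylogarithmic approximation.*
5. *One pass with $O(\log N)$ counters gives a polylogarithmic approximation.*

## 6 The Logarithm Is Necessary

Lemma 2 loses a factor $\log M$ when it adds up the scales. We now construct a cost function that has a good detector at each scale, although no single coverage function serves all the scales.

Let $\Lambda=2^{10}$, $c=1/(2\Lambda)$ and $W=\Lambda^{L+1}$, for an integer $L\ge1$. The domain is the union of disjoint layers $V_0,\dots,V_L$, each of size $W$. We direct edges from each layer to the next. Let $\Gamma_j(X)$ be the set of vertices of $V_j$ that are reachable from $X$, allowing paths of length zero. We need a graph whose total loss in expansion is a constant, however many layers are crossed.

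**Lemma 4.** *There is such a graph with out-degrees at most $\Lambda$ in which, for all $i\le j$ and $X\subseteq V_i$,*

$$|\Gamma_j(X)|\ge c\,\min\{W,\ \Lambda^{j-i}|X|\}.$$

*Proof.* Let each vertex outside $V_L$ choose $\Lambda$ independent uniform out-neighbors in the next layer. Fix $X\subseteq V_i$ of size $k\ge1$. For $1\le l\le L-i$, put $n_l=k\Lambda^l$ and $\rho_l=n_l/W$. We first consider only those $l$ with $\rho_l\le1/\Lambda$.

Expose, one at a time, the at most $n_l$ edges that leave $\Gamma_{i+l-1}(X)$. Let $R_l$ count those that land on a vertex already reached. Then

$$|\Gamma_{i+l}(X)|=\Lambda|\Gamma_{i+l-1}(X)|-R_l,$$

and $R_l$ is stochastically dominated by a binomial variable with parameters $n_l$ and $\rho_l$. With $\eta_l=e\sqrt{\rho_l}+8^{-l}$, the Chernoff bound gives

$$\mathbb P[R_l\ge\eta_ln_l]\le(e\rho_l/\eta_l)^{\eta_ln_l}\le\rho_l^{\,k\cdot128^l/2}\le\rho_l^{\,64kl}.$$

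For given $k$ and $l$, the number of pairs $(i,X)$ is at most

$$L\binom Wk\le\binom Wk^2\le(e\Lambda^l/\rho_l)^{2k}\le\rho_l^{-2k(l+2)}.$$

So the total failure probability is at most $\sum_{k,l\ge1}\Lambda^{-kl}<1$. Fix a graph with no failure. Whenever $\rho_l\le1/\Lambda$, the recurrence gives

$$\frac{|\Gamma_{i+l}(X)|}{n_l}\ge1-\sum_{l'=1}^l\eta_{l'}\ge1-\frac e{31}-\frac17\ge\frac12.$$

For a general nonempty $X$ and $l=j-i\ge1$, apply this bound to a subset of $X$ of size $\min\{|X|,W/\Lambda^{l+1}\}$. The remaining cases are trivial. ∎

Define

$$g_j(X)=\frac W{\Lambda^j}\,|\Gamma_j(X)|,\qquad f(X)=\max_{0\le j\le L}g_j(X).$$

Each $g_j$ is a coverage function bounded by $t_j=W^2/\Lambda^j$. Hence $f$ is a cost function with $M=W^2$ and $N=(L+1)W$.

**Every scale has a good detector.** For $t>t_0$ the empty set is a detector. Otherwise let $j$ be the largest index with $t_j\ge t$. If $f(X)\ge t$, then $g_i(X)\ge t$ for some $i$, and necessarily $i\le j$. Lemma 4, applied to $\Gamma_i(X)$, gives

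$$g_j(X)\ge c\min\{t_j,g_i(X)\}\ge ct.$$

Also $g_j\le f$. So construction (2), applied to $g_j/c$, is a $(1/c)$-detector at scale $t$.

**No coverage function is close.** For $a\in V_0$, let $A_a$ be the set of all vertices reachable from $a$. The degree bound gives $f(A_a)\le W$. Let $Z_j$ be the set of vertices of $V_j$ that lie in at least $c\Lambda^j/2$ of the sets $A_a$.

To bound the size of $Z_j$, choose a uniform subset of $V_0$ of size $W/\Lambda^j$. By Lemma 4 it always reaches at least $cW$ vertices of $V_j$. It reaches a given vertex of $V_j\setminus Z_j$ with probability at most $c/2$. Hence $|Z_j|\ge cW/2$, and so $\Lambda^jf(Z_j)\ge cW^2/2$.

For any set $S$, looking at the largest $j$ such that $S$ hits $Z_j$ shows that

$$\sum_j\Lambda^j\,\mathbf 1[S\text{ hits }Z_j]\le\frac4c\sum_{a\in V_0}\mathbf 1[S\text{ hits }A_a].$$

Sum this inequality over the cells of a coverage function $g$ with $f\le g\le Df$. We get

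$$(L+1)\frac{cW^2}2\le\sum_j\Lambda^jg(Z_j)\le\frac4c\sum_ag(A_a)\le\frac{4DW^2}c.$$

Thus $D\ge c^2(L+1)/8$. Since $L=\Theta(\log M)$, we have proved the following.

**Theorem 4.** *There are cost functions on arbitrarily large domains, with $N\le M\le N^2$, such that $\theta(f)=O(1)$ and $\kappa(f)=\Omega(\log M)$.*

For these functions, one query decides a constant gap. By Theorem 3, the same task for $f^{\oplus M}$ needs $\Omega(\log N)$ queries.

## 7 Distinct Records and Clustering

Let $A$ and $Z$ be random sets with $\mathbb E f(A)\le a$ and with $f(Z)\ge t$ always. Suppose that every fixed $S\subseteq\Omega$ satisfies

$$\mathbb P[S\text{ hits }Z]\le\tfrac14+\beta\,\mathbb P[S\text{ hits }A]. \tag{6}$$

Averaging over a $D$-detector at scale $t$ gives $1/2\le1/4+\beta Da/t$. This proves the following criterion.

**Lemma 5.** *Under these assumptions, $\theta(f)\ge t/(4\beta a)$.*

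The corollaries below are stated for queries. By Theorem 2, each also holds for strict turnstile streams with $ps$ in place of $q$.

### 7.1 Distinct Values in Several Columns

Let $\Omega=[\Delta]^d$. Let $f(X)$ be the largest number of points of $X$ that pairwise differ in every coordinate. This is the matching number of a $d$-partite hypergraph.

For the lower bound, let $A$ be a uniformly random axis-parallel hyperplane, so $f(A)=1$. Let $Z$ be a uniformly random perfect matching, so $f(Z)=\Delta$. Let $S_1,\dots,S_d$ be the coordinate projections of $S$. Using $|S|\le\prod_i|S_i|$ and the AM–GM inequality,

$$\mathbb P[S\text{ hits }Z]\le\min\Big\{1,\frac{|S|}{\Delta^{d-1}}\Big\}\le\Big(\frac{|S|}{\Delta^{d-1}}\Big)^{1/d}\le\Delta^{1/d}\sum_i\frac{|S_i|}{d\Delta}=\Delta^{1/d}\,\mathbb P[S\text{ hits }A].$$

For the upper bound at a scale $1\le t\le\Delta$, keep each value in each column independently with probability $t^{-1/d}$. Let $S$ be the set of points all of whose values are kept. The points of a matching enter $S$ independently, each with probability $1/t$. So a matching of size at least $t$ is hit with probability at least $1-1/e$.

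Any $X$ is covered by the $d f(X)$ hyperplanes through the points of a maximum matching. It is therefore hit with probability at most $df(X)t^{-1/d}\le d\Delta^{1-1/d}f(X)/t$. For $t<1$ take $S=\Omega$, and for $t>\Delta$ take $S=\varnothing$.

**Corollary 2.** *This function satisfies $\frac14\Delta^{1-1/d}\le\theta(f)\le d\,\Delta^{1-1/d}$. Every $\alpha$-approximation with $q$ conditional queries has $\alpha q=\Omega(\Delta^{1-1/d})$, and $O(\log\log\Delta)$ queries achieve $\alpha=O(d\,\Delta^{1-1/d})$.*

### 7.2 Clusters of a Given Radius

For finite $\Omega\subseteq\mathbb R^d$, let $f(X)$ be the least number of Euclidean balls of radius $r$ that cover $X$.

Take a maximal subset of $\Omega$ with pairwise distances greater than $r$, and assign each point of $\Omega$ to a nearest member. Each resulting cell lies in a ball of radius $r$. By a volume argument, such a ball meets at most $5^d$ cells. Counting occupied cells thus gives $\kappa(f)\le5^d$.

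For the lower bound, let $\Omega=\{0,1\}^d$ with $d$ large, and let $r^2=d/10$. By Hoeffding's inequality, a greedy choice gives a code of at least $e^{d/50}$ points with pairwise Hamming distances above $0.4d$. Let $Z$ be a uniformly random translate, modulo two, of $t=\lfloor e^{d/100}/8\rfloor$ of these points. Their Euclidean distances exceed $2r$, so $f(Z)=t$. Let $A$ be the Hamming ball of radius $d/10$ around a uniform point, so $f(A)=1$.

Let $\mu$ be the density of $S$ in the cube. If $\mu\le1/(4t)$, then $S$ hits $Z$ with probability at most $1/4$. Otherwise $\mu>2e^{-d/100}$. By the bounded differences inequality, two sets at Hamming distance above $d/10$ have densities whose product is at most $e^{-d/100}$. So $S$ misses $A$ with probability at most $1/2$. In both cases (6) holds with $\beta=2$.

**Corollary 3.** *An $\alpha$-approximation of the number of clusters of a given radius in $\mathbb R^d$ requires $\alpha q=2^{\Omega(d)}$ in the worst case. A factor $2^{O(d)}$ is achievable with $O(\log\log N)$ queries.*

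### 7.3 $k$-means with a Price per Center

Keep the cube and the values of $r$, $t$ and $Z$ from Section 7.2. For nonempty $X$, let

$$f(X)=\min_{P\subseteq\mathbb R^d}\Big(|P|+\frac1{r^2}\sum_{x\in X}\operatorname{dist}(x,P)^2\Big).$$

A center is within distance $r$ of at most one point of $Z$, so $f(Z)\ge t$.

Let $A$ consist of $m\ge2$ noisy copies of a uniform point, with each bit flipped independently with probability $1/m$. Opening one center at the original point shows that $\mathbb Ef(A)\le11$. Noisy points of the cube also underlie the lower bounds for earth mover distance and spanning trees in [AIK08, CJLW22].

The small-set expansion theorem [OD14, Section 9.5] says that, for $0\le\rho\le1$, two $\rho$-correlated uniform points both lie in a set of density $\mu$ with probability at most $\mu^{2/(1+\rho)}$. For two of our copies, $\rho=(1-2/m)^2$, and this bound is at most $\mu^{1+1/m}$.

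Choose $m=\Theta(d/\log d)$ so that $m(2/t)^{1/m}\le1$. If $S$ has density $\mu\le2/t$, inclusion–exclusion gives

$$\mathbb P[S\text{ hits }A]\ge m\mu-\tbinom m2\mu^{1+1/m}\ge m\mu/2.$$

A denser $S$ contains a subset with density in $[1/t,2/t]$. So every $S$ satisfies

$$\mathbb P[S\text{ hits }A]\ge\frac m{2t}\min\{1,t\mu\}\ge\frac m{2t}\,\mathbb P[S\text{ hits }Z].$$

Lemma 5 gives $\theta(f)\ge m/88$.

**Corollary 4.** *An $\alpha$-approximation of the $k$-means cost with a price per center in $\mathbb R^d$ requires $\alpha q=\Omega(d/\log d)$ in the worst case.*

Here $\log N=d$, so it matters that Theorems 1 and 2 lose no logarithmic factor.

**Remark.** Theorem 2 fails for streams in which all multiplicities are zero or one. On $[k]^2$, let $f$ be the Euclidean norm of the vector of row counts. Such streams admit a one-pass constant approximation in logarithmic space [AMS99]. Now let $Z$ be a random row, and let $A$ contain one independent uniform point from each row. A set that meets $\ell$ rows hits $Z$ with probability $\ell/k$, and hits $A$ with probability at least $\ell/(2k)$. Lemma 5 gives $\theta(f)\ge\sqrt k/8$.

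## 8 Conclusions and Future Directions

For monotone subadditive costs, counting occupied cells accounts for the power of conditional sampling up to a factor of the number of queries and a logarithm. The same holds for multi-pass turnstile streaming.

Our results leave three matters open. First, they do not say when a crude estimate can be refined to a factor $1+\varepsilon$, as it can for spanning trees. An answer needs further assumptions, since every monotone function with nonzero values in $[1,2]$ is subadditive. Second, our detectors come from the minimax theorem, and we give no bound on their circuit size or on the time needed to sample them. Does a fast algorithm always yield a fast detector? Third, Theorem 2 uses deletions. We do not know whether it holds for insertion-only streams in which points may repeat.
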